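# The probability of solvability and of inconsistency near a totally ill-posed linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear optimization problem is totally ill-posed when it is a limit both of solvable and of inconsistent problems. We ask how likely each outcome is when all the coefficients receive independent Gaussian errors of standard deviation $\varepsilon\to0$. For $n$ variables and a finite number $m>n$ of inequality constraints, we prove that each probability is asymptotic to a positive constant times an integer power of $\varepsilon$. We give both exponents explicitly in terms of the nominal coefficients and determine all the pairs of exponents that occur. If the constraint matrix has rank $n$, the probability of solvability tends to zero exactly when the problem and its dual are inconsistent and a change of sign of the cost vector and the right-hand side makes the problem solvable. With infinitely many constraints, unbounded coefficients and uniformly distributed errors, the probability of solvability can decay with any positive real exponent, or arbitrarily fast.

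**Key words.** Linear programming, semi-infinite programming, ill-posedness, random perturbations.

**Mathematics Subject Classification:** 90C05, 90C31, 90C34, 60D05.

## 1 Introduction

We study the problem, in $\mathbb R^n$,

$$\pi:\quad \text{Inf } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,\tag{1}$$

where the prime denotes transposition. Except in Example 3, $T=\{1,\dots,m\}$. We then write $\pi=(A,b,c)$, where $A$ is the matrix with rows $a_t'$, and identify the parameter space $\Pi$ with $\mathbb R^N$, $N=mn+m+n$. A second problem is written $\pi_1=(A_1,b^1,c^1)$, and its rows are $a_t^1$. The sets of consistent, inconsistent and solvable problems are $\Pi_c$, $\Pi_i$ and $\Pi_s$.

Cánovas, López, Parra and Toledo [2] call $\pi$ *totally ill-posed* if it belongs to $bd(\Pi_c)\cap bd(\Pi_s)$. Since $\Pi_s\subset\Pi_c$, this set equals

$$cl(\Pi_s)\cap cl(\Pi_i).$$

The distance to $bd(\Pi_c)$, central to Renegar's theory [9], is computed for arbitrary $T$ in [3], and $bd(\Pi_s)$ is described in [4]. In [2], total ill-posedness is characterized from the coefficients when $T$ is finite, and sufficient conditions are given for arbitrary $T$. Hantoute and López [7] later obtained a general characterization.

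These results decide whether suitable perturbations *exist*. The perturbations built in [2] are tailored to the problem, and errors in real data are not. Does a random error reveal total ill-posedness, and with what probability? The answer can be negative already for

$$\text{Inf } -x\quad\text{s.t. } 0x\ge1,\quad 0x\ge0,\quad x\ge0.\tag{2}$$

This problem is totally ill-posed, but Gaussian errors of size $\varepsilon$ make it solvable with probability only about $0.0635\,\varepsilon$ (Example 1).

Two lines of probabilistic work are close to this question. Wendel's theorem [13] gives the probability that the convex hull of symmetric random points contains the origin. It corresponds to zero nominal data; see [11] and [12] for related models of random linear programs. Smoothed analysis ([1], [6]) allows arbitrary nominal data, and shows that the perturbed problem is unlikely to be very close to ill-posedness. It does not determine on which side of the boundary the perturbed problem falls. We have not found the latter question treated in the literature.

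Let $G$ be a standard Gaussian vector in $\mathbb R^N$. We prove that, for $m>n$ and every totally ill-posed $\pi$, there are constants $\gamma_s,\gamma_i>0$ such that

$$\mathbb P(\pi+\varepsilon G\in\Pi_s)\sim\gamma_s\varepsilon^{\kappa_s},\qquad \mathbb P(\pi+\varepsilon G\in\Pi_i)\sim\gamma_i\varepsilon^{\kappa_i}\qquad(\varepsilon\downarrow0).$$

The integers $\kappa_s$ and $\kappa_i$ are given in Definition 1. No nondegeneracy assumption is made. We do not give a general formula for the constants.

Two different mechanisms make an outcome rare. One is a shortage of nonnegative dependences among the rows, compared with their rank deficiency. The other affects solvability alone and is detected by the *mirror problem*

$$\pi^-:=(A,-b,-c).$$

The tools are collected in §2 and the exponents are obtained in §3. In §4 we realize all the possible pairs of exponents, and show that no such classification holds for arbitrary $T$.

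## 2 Preliminaries

Norms are Euclidean (Frobenius for matrices), $\mathbb B(z,r)$ is a closed ball, $\mathbf 1$ is a vector of ones, and $[\alpha]_+:=\max\{0,\alpha\}$. Vector inequalities are coordinatewise. For $J\subset T$, $A_J$ consists of the rows indexed by $J$. The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to $\varepsilon\downarrow0$, with constants that may depend on the nominal data.

The *relative volume* of a subset of $\mathbb R^k$, at scale $\varepsilon$, is its volume divided by $\varepsilon^k$. We put

$$V(E,z,\varepsilon):=\varepsilon^{-k}\,\mathrm{vol}\big(E\cap\mathbb B(z,\varepsilon)\big).$$

A bound on $V$ by a power of $\varepsilon$ is unaffected if the radius is multiplied by a constant. We use this, and Fubini's theorem, without further mention.

The *dual* of $\pi$ is Sup $b'\lambda$ s.t. $A'\lambda=c$, $\lambda\ge0$. We associate four polyhedral cones with $\pi$:

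$$\begin{array}{ll}
U:=\{u\in\mathbb R^n\mid Au\ge0\}, & \Lambda_0:=\{\mu\in\mathbb R^m_+\mid A'\mu=0\},\\[2pt]
\Lambda_s:=\{(\lambda,\tau)\in\mathbb R^{m+1}_+\mid A'\lambda=\tau c\},\quad & \Lambda_i:=\{\mu\in\Lambda_0\mid b'\mu\ge0\}.
\end{array}$$

**Proposition 1** *The following statements hold:*

(i) *$\pi$ is inconsistent if and only if $b'\mu>0$ for some $\mu\in\Lambda_0$. Its dual is inconsistent if and only if $c'u<0$ for some $u\in U$. The problem is solvable if and only if both are consistent, and then both attain the same optimal value.*

(ii) *If $\pi\in cl(\Pi_i)$, then $\Lambda_i\ne\{0\}$. If $\pi\in cl(\Pi_s)$, then $\Lambda_s\ne\{0\}$, and if $\pi$ is also inconsistent, then $U\ne\{0\}$.*

(iii) *For each matrix $P$ there is $K$ such that every $y\ge0$ lies within $K\|P'y\|$ of $\{z\ge0\mid P'z=0\}$.*

(iv) *If $E\subset\Pi$ is semialgebraic and $V(E,\pi,\varepsilon)\asymp\varepsilon^\kappa$, then $\mathbb P(\pi+\varepsilon G\in E)\sim\gamma\varepsilon^\kappa$ for some $\gamma\in\,]0,+\infty[$.*

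**Proof.** (i) is the Farkas lemma together with the duality theorem [10].

(ii) Take a sequence of problems converging to $\pi$. Normalize, respectively, their Farkas multipliers, the vectors $(\lambda,1)$ with $\lambda$ dual feasible, or their feasible points, and pass to the limit along a subsequence. In the last case the feasible points diverge because $\pi$ is inconsistent.

(iii) is a case of Hoffman's error bound [8].

(iv) By the theorem of Comte, Lion and Rolin [5], the volume of the members of a globally subanalytic family of bounded sets is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms. In one variable such functions have Puiseux expansions at $0^+$. Hence $V(E,\pi,\varepsilon)\sim\gamma_0\varepsilon^\alpha|\log\varepsilon|^\beta$ with $\gamma_0>0$, and the hypothesis forces $\alpha=\kappa$ and $\beta=0$.

Let $\varphi$ be the standard normal density. From $e^{-\|g\|^2/2}=\int_{\|g\|}^\infty re^{-r^2/2}dr$ we obtain

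$$\mathbb P(\pi+\varepsilon G\in E)=\varphi(0)^N\int_0^\infty V(E,\pi,\varepsilon r)\,r^{N+1}e^{-r^2/2}\,dr .$$

Since $V$ is bounded, $V(E,\pi,\rho)/\rho^\kappa$ is bounded on $]0,+\infty[$. Dominated convergence completes the proof. ■

Both $\Pi_s$ and $\Pi_i$ are semialgebraic by the Tarski–Seidenberg theorem, so it suffices to estimate volumes. Our basic tool is a counterpart of Wendel's theorem near an arbitrary configuration of points.

**Lemma 1** *Let $P$ be an $M\times k$ matrix, $M>k$, such that $\Lambda:=\{y\ge0\mid P'y=0\}\neq\{0\}$. Put*

$$d:=\dim\Lambda,\qquad l:=k-\operatorname{rank}P,\qquad \kappa:=[l+1-d]_+ .$$

*Let $\mathcal E$ (respectively $\mathcal E^+$) be the set of $M\times k$ matrices $Q$ with $Q'y=0$ for some nonzero $y\ge0$ (respectively some $y>0$). Then:*

(i) $V(\mathcal E,P,\varepsilon)\lesssim\varepsilon^\kappa$.

(ii) *Suppose that the matrix $\Delta$ satisfies*

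$$\Delta'y^0+P'\nu=0\quad\text{for some } y^0\in\Lambda\setminus\{0\},\ \nu\ge0,\tag{3}$$

*as $\Delta=0$ does. Then, for each $\theta>0$, the set $\mathcal E^+\cap\mathbb B(P+\varepsilon\Delta,\theta\varepsilon)$ has relative volume $\gtrsim\varepsilon^\kappa$.*

**Proof.** (i) We may assume $\kappa\ge1$. Let the $l$ columns of $W$ be an orthonormal basis of $\ker P$. Let $\mathcal N$ be an $\varepsilon$-net of the unit sphere of $\operatorname{span}\Lambda$, with $O(\varepsilon^{1-d})$ points.

Suppose $(P+\varepsilon H)'y=0$, where $\|H\|\le1$, $y\ge0$ and $\|y\|=1$. Then $W'H'y=0$ and $\|P'y\|\le\varepsilon$. By Proposition 1(iii), $y$ lies within $O(\varepsilon)$ of some $z\in\mathcal N$, so $\|W'H'z\|=O(\varepsilon)$.

For a fixed unit vector $z$, the map $H\mapsto W'H'z$ lists $l$ orthonormal coordinates of $H$. The matrices $H$ in the unit ball that satisfy the last bound therefore have volume $O(\varepsilon^l)$. Summing over $\mathcal N$ gives (i).

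(ii) We may assume that $y^0$ is in the relative interior of $\Lambda$ and that $\nu>0$. To arrange this, move $y^0$ and $\nu$ slightly, restore (3) by subtracting the small matrix $y^0(\Delta'y^0+P'\nu)'/\|y^0\|^2$ from $\Delta$, and halve $\theta$.

Fix $j$ with $y^0_j>0$ and let $Y:=\{w\in\mathbb R^M\mid w_j=0\}$. Row $j$ of $P$ is a combination of the other rows, so $P'$ maps $Y$ onto the row space of $P$. Consequently

$$\dim(Y\cap\ker P')=M-1-(k-l)\ge l,\qquad \dim(Y\cap\operatorname{span}\Lambda)=d-1 .$$

Put $p:=\min\{l,d-1\}$, so that $l-p=\kappa$. Choose $w^1,\dots,w^k\in Y$ such that:

- $w^1,\dots,w^l$ are independent vectors of $\ker P'$, the first $p$ of them in $\operatorname{span}\Lambda$;
- $P'w^{l+1},\dots,P'w^k$ form a basis of the row space of $P$.

Define

$$y(\xi):=y^0+\varepsilon\nu+\sum_{i=1}^k\xi_iw^i,\qquad |\xi_i|<\eta\ \ (i\le p),\qquad|\xi_i|<\eta\varepsilon\ \ (i>p).$$

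For a small fixed $\eta$ we have $y^0+\sum_{i\le p}\xi_iw^i\in\Lambda$ and $\varepsilon\nu+\sum_{i>p}\xi_iw^i>0$. Thus $y(\xi)>0$.

Let $H$ have zero $j$-th row and $\|H\|\le\eta$, and put $\widetilde Q:=P+\varepsilon(\Delta+H)$. By (3),

$$\widetilde Q'y(\xi)=O(\eta\varepsilon+\varepsilon^2),$$

with a constant independent of $\eta\le1$. Obtain $Q$ from $\widetilde Q$ by subtracting $\widetilde Q'y(\xi)/(y_j^0+\varepsilon\nu_j)$ from row $j$. Then $Q'y(\xi)=0$. If $\eta$ is small enough, $Q\in\mathcal E^+\cap\mathbb B(P+\varepsilon\Delta,\theta\varepsilon)$ for all small $\varepsilon$.

For fixed $H$, row $j$ of $Q$ is an affine function of $\xi$. Up to the factor $\pm(y^0_j+\varepsilon\nu_j)^{-k}$, its Jacobian is

$$\det[\widetilde Q'w^1,\dots,\widetilde Q'w^k]=\varepsilon^l\big(D(H)+O(\varepsilon)\big),$$

where

$$D(H):=\det[(\Delta+H)'w^1,\dots,(\Delta+H)'w^l,P'w^{l+1},\dots,P'w^k].$$

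The vectors $H'w^1,\dots,H'w^l$ can be prescribed arbitrarily, so $D$ is a nonzero polynomial and $\int_{\|H\|\le\eta}|D|>0$. The parameters $\xi$ fill a volume $\asymp\varepsilon^{k-p}$. Hence the matrices $Q$ fill a volume

$$\gtrsim\varepsilon^{(M-1)k}\,\varepsilon^{l}\,\varepsilon^{k-p}=\varepsilon^{Mk+\kappa}.\qquad■$$

## 3 The exponents of $\Pi_i$ and $\Pi_s$

**Definition 1** *Let $\chi(\pi):=1$ if $\pi$ and its dual are both inconsistent and $\pi^-$ is solvable, and $\chi(\pi):=0$ otherwise. Define*

$$\kappa_i(\pi):=\max\{0,\ n+1-\operatorname{rank}A-\dim\Lambda_i\},$$

$$\kappa_s(\pi):=\max\{\chi(\pi),\ n+1-\operatorname{rank}[A',c]-\dim\Lambda_s\}.$$

By Proposition 1(i),

$$\pi^-\in\Pi_s\iff b'\mu\ge0\ \text{ on }\Lambda_0\quad\text{and}\quad c'u\le0\ \text{ on }U.\tag{4}$$

For rational data, both exponents can be computed in polynomial time by linear programming.

**Theorem 1** *If $m>n$ and $\pi\in cl(\Pi_i)$, then $V(\Pi_i,\pi,\varepsilon)\asymp\varepsilon^{\kappa_i}$, and $\mathbb P(\pi+\varepsilon G\in\Pi_i)\sim\gamma_i\varepsilon^{\kappa_i}$ for some $\gamma_i>0$.*

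**Proof.** Put $Z:=[A,b]$ and $e:=(0,\dots,0,1)'\in\mathbb R^{n+1}$. Let $P$ be $Z$ with the row $-e'$ appended. In Lemma 1 we then have $l=n-\operatorname{rank}A$ and $\Lambda=\{(\mu,b'\mu)\mid\mu\in\Lambda_i\}\ne\{0\}$, so that $\kappa=\kappa_i$.

Let $S(f)$ be the set of $m\times(n+1)$ matrices whose rows generate a convex cone containing $f$. By the Farkas lemma, $\Pi_i=S(e)\times\mathbb R^n$. The matrices obtained by appending $-f'$ to an element of $S(f)$, with $f$ variable, form a set between $\mathcal E^+$ and $\mathcal E$. By Lemma 1, its relative volume in $\mathbb B(P,\varepsilon)$ is $\asymp\varepsilon^{\kappa_i}$.

For $\|f-e\|\le\varepsilon$, the map $\mathrm{Id}+(f-e)e'$ sends $e$ to $f$. Both it and its inverse are $\mathrm{Id}+O(\varepsilon)$. Applied to the rows, it carries $S(e)$ onto $S(f)$. Hence, for some constant $K$,

$$V(S(f),Z,\varepsilon)\le K\,V(S(e),Z,K\varepsilon),\qquad V(S(e),Z,\varepsilon)\le K\,V(S(f),Z,K\varepsilon).$$

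Integration in $f$ gives $V(S(e),Z,\varepsilon)\asymp\varepsilon^{\kappa_i}$. Now apply Proposition 1(iv). ■

Solvability is more delicate, because it requires the problem and its dual to be consistent at the same time.

**Theorem 2** *If $m\ge n$ and $\pi\in cl(\Pi_s)$, then $V(\Pi_s,\pi,\varepsilon)\asymp\varepsilon^{\kappa_s}$, and $\mathbb P(\pi+\varepsilon G\in\Pi_s)\sim\gamma_s\varepsilon^{\kappa_s}$ for some $\gamma_s>0$.*

**Proof.** By Proposition 1(iv), only the volume estimate needs proof. Let $P$ be the matrix with rows $a_1',\dots,a_m',-c'$. In Lemma 1 we have $\Lambda=\Lambda_s\neq\{0\}$, $d=\dim\Lambda_s$ and $l=n-\operatorname{rank}[A',c]$. Thus $\kappa_s=\max\{\chi,l+1-d\}$.

The corresponding matrix of a solvable problem lies in $\mathcal E$, so

$$V(\Pi_s,\pi,\varepsilon)\lesssim\varepsilon^{[l+1-d]_+}.\tag{5}$$

Conversely, a problem whose matrix lies in $\mathcal E^+$ has a consistent dual.

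*Step 1: the case $\chi=0$.* We seek a direction $\dot\pi=(\dot A,\dot b,\dot c)$ and $\theta>0$ with two properties:

- every problem in $\mathbb B(\pi+\varepsilon\dot\pi,\theta\varepsilon)$ is consistent for small $\varepsilon$;
- the matrix $\Delta$ with rows $\dot a_1',\dots,\dot a_m',-\dot c'$ satisfies (3).

Lemma 1(ii) then gives the lower bound matching (5).

If $\pi$ has a feasible point $\bar x$, take $\dot\pi=(0,-\mathbf 1,0)$. The point $\bar x$ stays feasible if $\theta(1+\|\bar x\|)<1$.

Suppose now that $\pi$ is inconsistent. We take $\dot b=0$ and, as in [2], exploit a recession direction. It is enough to have a unit vector $u\in U$ and $R>0$ with

$$R\,\dot a_t'u>b_t\quad\text{for all }t\in T.\tag{6}$$

Indeed, at $x=Ru/\varepsilon$ each perturbed constraint has slack at least $R\dot a_t'u-b_t-R\theta-\theta\varepsilon$, which is positive for small $\theta$. Both $U$ and $\Lambda_0$ are nonzero. Since $\chi=0$, (4) shows that one of the following cases occurs.

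(a) The dual has a feasible point $\lambda$. Take any unit $u\in U$, $\dot a_t=u$ and $\dot c=(\mathbf 1'\lambda)u$. Then (3) holds with $y^0=(\lambda,1)$ and $\nu=0$, and (6) holds for large $R$.

(b) Some unit $u\in U$ has $c'u>0$. Take $\dot a_t=c$, $\dot c=0$, and $\mu\in\Lambda_0$ with $\mathbf 1'\mu=1$. Then (3) holds with $y^0=(\mu,0)$ and $\nu=(0,\dots,0,1)$, and (6) holds for large $R$.

(c) Some $\mu\in\Lambda_0$ has $\mathbf 1'\mu=1$ and $b'\mu<0$. Take any unit $u\in U$, $\dot a_t=(b_t-b'\mu)u$ and $\dot c=0$. Then (3) holds with $y^0=(\mu,0)$ and $\nu=0$, and (6) holds with $R=1$.

From now on, $\chi=1$.

*Step 2: the upper bound.* Fix $\bar\mu\in\Lambda_0$ with $b'\bar\mu>0$ and $\bar u\in U$ with $c'\bar u<0$. Since $\pi^-$ is solvable, there are also $x^0$ and $\lambda^0\ge0$ with $Ax^0\ge-b$ and $A'\lambda^0=-c$.

Let $\pi_1\in\Pi_s\cap\mathbb B(\pi,\varepsilon)$, with primal and dual feasible points $x$ and $\lambda$. The inequalities

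$$\bar\mu'b^1\le\bar\mu'(A_1-A)x,\qquad \bar u'c^1\ge\lambda'(A_1-A)\bar u$$

show that

$$\|x\|\gtrsim1/\varepsilon,\qquad\|\lambda\|\gtrsim1/\varepsilon.\tag{7}$$

On the other hand,

$$A_1(x+x^0)\ge-O(\varepsilon)\mathbf 1,\qquad A_1'(\lambda+\lambda^0)=O(\varepsilon).$$

Normalize $x+x^0$ and $\lambda+\lambda^0$ and use (7). For some constant $K$, the polytope $conv\{a_t^1,\ t\in T\}$ lies in a half-space $\{z\mid z'v\ge-K\varepsilon^2\}$ with $\|v\|=1$, and it contains a point of norm at most $K\varepsilon^2$. Its boundary therefore passes within $2K\varepsilon^2$ of the origin.

As in smoothed analysis [6], we now use the fact that a thin layer around such a boundary has small measure. Write $a_t^1=\tilde a_t-w$, where $\tilde a_1:=a_1$. The passage to $(w,\tilde a_2,\dots,\tilde a_m)$ preserves volume. For fixed $\tilde a_t$, the point $w\in\mathbb B(0,\varepsilon)$ must lie within $2K\varepsilon^2$ of the boundary of $conv\{\tilde a_t\}$. That boundary is covered by at most $2^m$ hyperplanes, so these points $w$ have volume $O(\varepsilon^{n+1})$.

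Hence $V(\Pi_s,\pi,\varepsilon)\lesssim\varepsilon$. Together with (5), this proves the upper bound.

*Step 3: reduction of the lower bound to $n$ constraints.* Let $B\subset T$ with $|B|=n$, and let $K$ be a constant. Call the data $(A_{1,B},b_B^1,c^1)$ *good* if they lie within $K\varepsilon$ of the nominal ones, $c^1$ is a nonnegative combination of the rows of $A_{1,B}$, and some $x$ satisfies

$$A_{1,B}\,x\ge b^1_B,\qquad\|x\|\ge\frac1{K\varepsilon},\qquad Ax\ge-K\varepsilon\|x\|\mathbf 1.\tag{8}$$

Given good data, put $K_1:=K+1+K(\|b\|+1)$. For $t\notin B$, choose $(a_t^1,b_t^1)$ anywhere within $\varepsilon\le1$ of $(a_t+K_1\varepsilon x/\|x\|,\,b_t)$. Then

$$(a^1_t)'x\ge(K_1-K-1)\varepsilon\|x\|\ge\|b\|+1\ge b_t^1,$$

so the completed problem is solvable. It therefore suffices to find $B$ and $K$ for which the good data have relative volume $\gtrsim\varepsilon^{\kappa_s}$.

To verify the last condition in (8) we use the following observation. If $A_{1,B}=A_B+O(\varepsilon)$, $A_{1,B}x=O(1)$ and $\|x\|\gtrsim1/\varepsilon$, then $A_Bx=O(\varepsilon\|x\|)$, and hence

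$$\operatorname{dist}(x,\ker A_B)=O(\varepsilon\|x\|).\tag{9}$$

Since $\chi=1$, the vector $c$ is in the row space of $A$ and $\Lambda_s=\Lambda_0\times\{0\}$. Thus $l=\dim\ker A$ and $d=\dim\Lambda_0\ge1$. Recall also that a $p$-dimensional face of $\Lambda_0$ with support $J$ spans $\ker A_J'$, so that

$$|J|=\operatorname{rank}A_J+p.\tag{10}$$

*Step 4: the lower bound when $l\ge1$.* Put $p:=\min\{l,d\}$, so that $\kappa_s=l+1-p$. Let $J$ be the support of a $p$-dimensional face of $\Lambda_0$. Add indices to $J$ one at a time, each raising the rank, until the rank is $n-l$. By (10) we now have $n-l+p\le n$ indices. Complete them arbitrarily to a set $B$ of size $n$. Then $\ker A_B=\ker A$.

Apply Lemma 1(ii), with $\Delta=0$, to the matrix with rows $a_t'$ ($t\in B$) and $-c'$. Its kernel has dimension $l$, and its cone $\Lambda$ has dimension at least $p$. Let $\mathcal F$ be the set of pairs $(A_{1,B},c^1)\in\mathbb B((A_B,c),\varepsilon)$ such that $A_{1,B}$ is invertible and $c^1$ is a nonnegative combination of its rows. Singular matrices form a null set, so $\mathcal F$ has relative volume $\gtrsim\varepsilon^{l+1-p}$.

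For a pair in $\mathcal F$, define

$$x:=(\|b\|+1)\,A_{1,B}^{-1}\mathbf 1.\tag{11}$$

Then $A_{1,B}x\ge b_B^1$ for every $b^1_B\in\mathbb B(b_B,\varepsilon)$. Take $\mu$ in the chosen face, with $\mathbf 1'\mu=1$. We get

$$\|b\|+1=\mu_B'(A_{1,B}-A_B)x\le\varepsilon\|x\|.$$

Thus (9) applies and gives $Ax=O(\varepsilon\|x\|)$. All these data are good.

*Step 5: the lower bound when $l=0$.* Now $\kappa_s=1$, and $U$ is a nonzero pointed cone. We claim that there are generators $u^0$ and $\mu^0$ of extreme rays of $U$ and $\Lambda_0$ such that

$$c'u^0=0\quad\text{or}\quad b'\mu^0=0 .$$

Otherwise, by (4), $c'u<0$ on $U\setminus\{0\}$ and $b'\mu>0$ on $\Lambda_0\setminus\{0\}$. Take solvable problems $\pi_r\to\pi$ with primal and dual optimal solutions $x^r$ and $\lambda^r$. These diverge by (7), so their directions accumulate in $U\setminus\{0\}$ and $\Lambda_0\setminus\{0\}$. For large $r$ we obtain $(c^r)'x^r<0<(b^r)'\lambda^r$, which contradicts the duality theorem. This proves the claim.

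Assume $\|u^0\|=1$ and let $J$ be the support of $\mu^0$. From $(\mu^0)'Au^0=0$ it follows that $a_t'u^0=0$ for $t\in J$. The rows orthogonal to $u^0$ have rank $n-1$, because $u^0$ is extreme. By (10) with $p=1$, we can extend $J$ by such rows to a set $B$ with

$$|B|=n,\qquad\ker A_B=\mathbb Ru^0 .$$

For a point $x$ satisfying (9), we have $x=(x'u^0)u^0+O(\varepsilon\|x\|)$. The last condition in (8) therefore holds provided that $x'u^0\ge0$. We distinguish two cases.

(a) $c'u^0=0$. The matrix with rows $a_t'$ ($t\in B$) and $-c'$ has a one-dimensional kernel and a nonzero cone $\Lambda$. As in Step 4, the set $\mathcal F$ has relative volume $\gtrsim\varepsilon$, and the point (11) satisfies (9) and the first two conditions in (8).

Apply the reflection in the hyperplane $(u^0)^\perp$ to $c^1$ and to the rows of $A_{1,B}$. This fixes the nominal pair, preserves $\mathcal F$ and volume, and changes the sign of $x'u^0$. Hence $x'u^0\ge0$ on at least half of $\mathcal F$, and those pairs give good data.

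(b) $c'u^0<0$ and $b'\mu^0=0$. Fix $j\in J$, scale $\mu^0$ so that $\mu_j^0=1$, and put $B^*:=B\setminus\{j\}$. The vectors $a_t$ ($t\in B^*$) and $c$ form a basis of $\mathbb R^n$. Choose $a_t^1$ ($t\in B^*$) and $c^1$ anywhere within $\varepsilon$ of them, and define

$$a_j^1:=\tau c^1-\sum_{t\in B^*}\lambda_ta_t^1,\qquad 0<\lambda_t-\mu_t^0<\varepsilon,\qquad0<\tau<\varepsilon^2 .$$

Then $a_j^1=a_j+O(\varepsilon)$, and these vectors $a_j^1$ fill a volume $\asymp\varepsilon^{n-1}\varepsilon^2$. The pairs $(A_{1,B},c^1)$ thus have relative volume $\gtrsim\varepsilon$. With $\lambda_j:=1$ we have $A_{1,B}'\lambda=\tau c^1$. The matrix $A_{1,B}$ is invertible, since its row space contains a basis.

Put $\beta:=1+\sum_t|b_t|$ and choose $b_t^1$, $t\in B$, with $\beta\varepsilon<b_t-b_t^1<(\beta+1)\varepsilon$. Let $x:=A_{1,B}^{-1}b_B^1$. Because $b'\mu^0=0$,

$$\tau\,(c^1)'x=\lambda'b^1_B\le\lambda'b_B-\beta\varepsilon\le-\varepsilon .$$

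So $(c^1)'x\le-1/\varepsilon$. Hence $\|x\|\gtrsim1/\varepsilon$, and (9) holds. In particular $|x'u^0|\ge\|x\|/2$ for small $\varepsilon$. Finally,

$$0>(c^1)'x=(x'u^0)(c'u^0)+O(\varepsilon\|x\|)$$

forces $x'u^0>0$. These data are good, and the proof is complete. ■

The volume estimates also show that errors distributed uniformly on a cube give probabilities of the same orders $\varepsilon^{\kappa_s}$ and $\varepsilon^{\kappa_i}$.

**Corollary 1** *Let $m>n$, and let $\pi$ be totally ill-posed with $\operatorname{rank}A=n$. The probability of inconsistency has a positive limit. So does the probability of solvability, unless $\pi$ and its dual are inconsistent and $\pi^-$ is solvable. In that case it is asymptotic to $\gamma_s\varepsilon$.*

**Proof.** The cones $\Lambda_i$ and $\Lambda_s$ are nonzero, so $\kappa_i=0$ and $\kappa_s=\chi$. ■

This corollary covers the problems for which [2] has to resort to the set $cl(bd(\Pi_c)\cap\Pi_c)$ beyond its consistent members. These are the inconsistent, totally ill-posed problems with $0\notin bd(Z^+)$, where $Z^+:=conv\{a_t,\ t\in T;\ c\}$. For them $0\in int(Z^+)$, so $c'u<0$ on $U\setminus\{0\}$ and $\operatorname{rank}A=n$. By (4), their probability of solvability tends to zero exactly when the system $Ax\ge-b$ is consistent.

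**Corollary 2** *Fix $n$. As $\pi$ ranges over the totally ill-posed problems with finitely many constraints, $m>n$, the pair $(\kappa_s,\kappa_i)$ takes exactly the values in*

$$\{(p,q)\in\mathbb Z^2\mid 0\le p\le q\le n-1\}\ \cup\ \{(1,0),\ (0,n)\}.$$

**Proof.** Since $\Lambda_i\times\{0\}\subset\Lambda_s$ and $\operatorname{rank}[A',c]\ge\operatorname{rank}A$, we have $\kappa_s\le\max\{1,\kappa_i\}$. Since $\dim\Lambda_i\ge1$, we have $\kappa_i\le n$, with equality only if $A=0$. If $A=0$, then $\chi=0$ and $\dim\Lambda_s\ge m>n$, so $\kappa_s=0$. Examples 1 and 2 realize all the listed pairs. ■

## 4 Examples and counterexamples

The first example isolates the effect of the mirror problem.

**Example 1** Consider

$$\pi:\quad\text{Inf }-\mathbf 1'x\quad\text{s.t. } 0'x\ge1,\quad0'x\ge0,\quad x\ge0 .$$

It is inconsistent. Replacing the first two constraints by $\varepsilon\mathbf 1'x\ge1$ and $-\varepsilon^2\mathbf 1'x\ge-\varepsilon$ makes it solvable, so it is totally ill-posed. Its dual is inconsistent, $\pi^-$ is solvable and $\operatorname{rank}A=n$. Hence $(\kappa_s,\kappa_i)=(1,0)$.

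For $n=1$ this is problem (2), and the constant can be computed. Let $g_t$ and $h_t$ be the normalized errors in $a_t$ and $b_t$. Outside an event of probability $o(\varepsilon)$, all normalized errors are at most $\varepsilon^{-1/4}$ in absolute value. Up to a null set, the perturbed problem is then solvable if and only if

$$g_1>0,\qquad h_2<0,\qquad 0<-g_2\le\frac{\varepsilon g_1|h_2|}{1+\varepsilon h_1}.$$

Therefore $\gamma_s=\varphi(0)\,\mathbb E[g_1]_+\,\mathbb E[-h_2]_+=\varphi(0)^3\approx0.0635$.

The next example shows that both outcomes in the definition of total ill-posedness can be rare at once.

**Example 2** For $0\le p\le q\le n-1$, consider

$$\begin{array}{lll}
\pi:&\text{Inf}&-x_1\\
&\text{s.t.}&0'x\ge0\quad(n-q\text{ copies}),\\
&&0'x\ge-1\quad(q-p\text{ copies}),\\
&&x_1\ge0\quad(n\text{ copies}).
\end{array}$$

Replacing the first constraint by $0'x\ge\varepsilon$ gives an inconsistent problem, and replacing it by $-\varepsilon x_1\ge0$ gives a solvable one. Both ranks in Definition 1 equal $1$, while $\chi=0$, $\dim\Lambda_s=n-p$ and $\dim\Lambda_i=n-q$. Thus $(\kappa_s,\kappa_i)=(p,q)$. For $p=q=n-1\ge1$, the perturbed problem is consistent and unbounded except with probability of order $\varepsilon^{n-1}$.

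The remaining pair $(0,n)$ is given by $c=0$, one constraint $0'x\ge0$ and $n$ copies of $0'x\ge-1$.

The last example shows that the finiteness of $T$ cannot be dropped. As in [2], $\Pi$ now carries the topology of uniform convergence of the coefficients, so we use bounded errors.

**Example 3** Let $\omega:[0,1]\to[0,1]$ be continuous, convex and positive on $]0,1]$, with $\omega(\xi)/\xi\to0$ as $\xi\downarrow0$. Consider, in $\mathbb R^2$,

$$\begin{array}{lll}
\pi:&\text{Inf}&-x_1\\
&\text{s.t.}&0x_1+0x_2\ge1,\\
&&x_1+k\big(\omega(\xi)x_1\pm\xi x_2\big)\ge-k,\qquad k\in\mathbb N,\ \ \xi\in\mathbb Q\,\cap\,]0,1].
\end{array}$$

Add to every coefficient $\varepsilon$ times an independent variable, uniform on $[-1,1]$. The first constraint becomes $\varepsilon g_1x_1+\varepsilon g_2x_2\ge\beta$, with $|\beta-1|\le\varepsilon$. Put $\xi_0:=\varepsilon|g_2|/\beta$. We claim that, for small $\varepsilon$, the perturbed problem is solvable if and only if

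$$0<-\varepsilon g_1\le\beta\,\omega(\xi_0).\tag{12}$$

Let

$$X:=\{x\mid \xi|x_2|\le1+\omega(\xi)x_1\text{ for all }\xi\in[0,1]\}.$$

Dividing the perturbed constraints by $k$ and letting $k\to\infty$ shows that every feasible point lies in $X$. The part of $X$ with $x_1\le1$ is bounded, so it violates the first constraint for small $\varepsilon$. The other points of $X$ have $|x_2|\le2x_1$, and they satisfy all the remaining constraints if $\varepsilon\le1/4$. The feasible set is thus the intersection of $X$ with the first constraint.

The recession cone of $X$ is $\mathbb R_+\times\{0\}$, and the objective decreases along it. So the problem is solvable exactly when it is consistent and $g_1<0$.

A feasible point satisfies $x_1>1$ and

$$1-\varepsilon g_1x_1/\beta\le\xi_0|x_2|\le1+\omega(\xi_0)x_1,$$

which gives the necessity of (12). Conversely, assume (12) and let $\zeta>0$ be a subgradient of $\omega$ at $\xi_0$. Then $D:=\zeta\xi_0-\omega(\xi_0)>0$, since otherwise $\omega(\xi)\ge\zeta\xi$ for all $\xi$. The point $(1,\zeta\operatorname{sign}g_2)/D$ lies in $X$ by the subgradient inequality, and it satisfies the first constraint by (12). This proves the claim.

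For small $\varepsilon$, the probability of solvability is therefore

$$\frac1{2\varepsilon}\,\mathbb E\big[\beta\,\omega(\varepsilon|g_2|/\beta)\big]>0 .$$

In particular, the inconsistent problem $\pi$ is totally ill-posed.

For $\omega(\xi)=\xi^{1+\alpha}$, with any real $\alpha>0$, this probability is asymptotic to $\varepsilon^\alpha/(2\alpha+4)$. Given any nondecreasing $\psi:\,]0,1]\to\,]0,1]$, take instead $\omega(\xi)=\int_0^\xi r\,\psi(r/2)\,dr$. The probability is then at most $\omega(2\varepsilon)/\varepsilon\le\psi(\varepsilon)$ for small $\varepsilon$.

This construction uses unbounded coefficients. We do not know which rates can occur for semi-infinite problems with bounded coefficients.
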